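# A theory of depth in iterative Gaussianisation, one moment at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Gaussianisation builds a normalising flow by alternating random rotations with one-dimensional transport maps. On Gaussian inputs its depth grows linearly with the dimension $d$, but the corresponding law for non-Gaussian inputs has remained open. We determine it for inputs with a non-Gaussian subspace of fixed dimension. If the first moment that differs from the standard Gaussian has order $k\ge2$, the flow needs $d^{k-1}$ layers, up to logarithmic factors, to reduce the sliced Wasserstein distance by a large constant factor. For weakly non-Gaussian inputs we obtain the whole learning curve in relative entropy: after $t$ layers, the loss carried by order $j$ has been multiplied by $\exp(-j!\,t/d^{j-1})$. Both results rest on a stability estimate, valid for every input of bounded $\chi^2$-divergence, for the exact nonlinear algorithm with full steps.

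## 1 Introduction

Iterative Gaussianisation is a generative model that is trained without backpropagation (Chen & Gopinath, 2000; Laparra et al., 2011). Each layer rotates the data and maps every coordinate to a standard normal variable. With random rotations, the procedure is also known as iterative distribution transfer (Pitié et al., 2007) or slice matching (Li et al., 2023). Its convergence is classical. Much less is known about how many layers it takes.

The sharp results concern Gaussian inputs. Draxler et al. (2023) showed that, at small loss, a layer multiplies the expected relative entropy by approximately $1-2/(d+2)$, so the depth is linear in $d$. They observed a similar scaling in experiments on non-Gaussian data. Thurin et al. (2026) obtained rates for decreasing step sizes, again from a Gaussian input, and identified the control of the density along the trajectory as the obstacle to going further. For general inputs, an entropy argument bounds the sliced Wasserstein distance from above (Pitié et al., 2007; Bonnotte, 2013; Cozzi & Santambrogio, 2024), but gives no lower bound.

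Which property of a non-Gaussian input sets the depth? Our **main results** are the following.

1. For every input of bounded $\chi^2$-divergence, we bound the distance travelled in $T$ layers by $\sqrt T$ times the size of the first layer, up to logarithms (Section 3.1).
2. For inputs with a hidden non-Gaussian subspace, we prove that the depth exponent is exactly $k-1$, where $k$ is the order of the first non-Gaussian moment (Section 3.2).
3. At small loss, we compute the learning curve with its exact constants, which extends the Gaussian formula of Draxler et al. to all orders (Section 3.3).

The order $k$ is the lowest non-zero degree in the Hermite expansion of the likelihood ratio. This degree is a known measure of difficulty for finding non-Gaussian directions (Dudeja & Hsu, 2022; Bardone & Goldt, 2024), and is analogous to the information exponent of online SGD (Ben Arous et al., 2021). Here it controls depth at infinite sample size. The main technical difference is that the state of the algorithm is an entire distribution, whose moments relax on widely separated timescales.

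## 2 Setup for the analysis

### 2.1 Iterative Gaussianisation

Let $\gamma=\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and let $\Phi,\varphi$ be the distribution function and density of $\gamma_1$. For a law $\mu$ and a unit vector $u$, let $\mu^u$ be the law of $u\cdot X$ when $X\sim\mu$.

Draw a data point $X_0\sim\mu_0$ and independent Haar orthogonal matrices $U_0,U_1,\dots$. Let $\mu_t$ be the law of $X_t$ given the rotations, and let $G_{t,u}$ be the distribution function of $\mu_t^u$. With $u_1,\dots,u_d$ the columns of $U_t$, one layer is

$$
X_{t+1}=X_t+V_t(X_t),\qquad V_t(x)=\sum_{i=1}^d\psi_{t,u_i}(u_i\cdot x)\,u_i,\qquad \psi_{t,u}(y)=\Phi^{-1}(G_{t,u}(y))-y .
$$

This is layerwise training with exact marginals. After the layer, each $u_i\cdot X_{t+1}$ is standard normal.

### 2.2 Input distribution

Our general estimate only needs the following assumption.

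**Assumption 2.1.** The likelihood ratio $L=d\mu_0/d\gamma$ satisfies $\chi^2(\mu_0\|\gamma)=\mathbb E_\gamma(L-1)^2\le\Lambda$, with $\Lambda$ independent of $d$.

For the sharp results we use the model of non-Gaussian component analysis (Blanchard et al., 2006),

$$
\mu_0=\nu\otimes\gamma_{d-r},\qquad r\text{ fixed},\quad 0<\chi^2(\nu\|\gamma_r)<\infty. \tag{1}
$$

The orientation of the hidden subspace is irrelevant, because the rotations are Haar distributed. The **order** $k$ of $\nu$ is the smallest degree of a polynomial with different means under $\nu$ and $\gamma_r$. For example, a standardised mixture of two distinct Gaussians with a common variance has $k=4$ if its weights are equal, and $k=3$ otherwise.

### 2.3 Measures of progress

The training loss is $\mathcal L_t=\mathrm{KL}(\mu_t\|\gamma)$. We also use the rescaled squared sliced Wasserstein distance and its hitting time,

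$$
S(\mu)=d\;\mathbb E_u W_2^2(\mu^u,\gamma_1),\qquad T_\delta=\min\{t:S(\mu_t)\le\delta S(\mu_0)\},
$$

where $u$ is uniform on the sphere. Note that $S(\mu_t)$ is the mean squared displacement produced by the next layer.

## 3 Theoretical analysis of Gaussianisation

### 3.1 The first layer limits the speed of the whole flow

We begin with the upper bound. It is the classical entropy argument cited in the introduction, and we include it for completeness.

**Proposition 3.1 (Positive result).** If $0<\mathcal L_0<\infty$, then $\mathbb E\sum_{t\ge0}S(\mu_t)\le2\mathcal L_0$. In particular, $\mathbb E\,T_\delta\le 2\mathcal L_0/(\delta S(\mu_0))$.

*Proof.* A layer maps $\mu_t$ to $\mu_{t+1}$ and maps the product of the marginals $\mu_t^{u_i}$ to $\gamma$. Data processing gives

$$
\mathcal L_{t+1}\le \mathrm{KL}\Big(\mu_t\,\Big\|\bigotimes_i\mu_t^{u_i}\Big)=\mathcal L_t-\sum_i\mathrm{KL}(\mu_t^{u_i}\|\gamma_1). \tag{2}
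$$

By the inequality $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$ of Talagrand (1996), the last sum has conditional mean at least $S(\mu_t)/2$. Now sum over $t$. Every $t<T_\delta$ contributes at least $\delta S(\mu_0)$ to $\sum_tS(\mu_t)$. ∎

The converse question is whether a flow that starts slowly can accelerate. Its nonlinear layers could convert high-order structure into low-order structure, which is removed faster. The next result limits this effect.

**Proposition 3.2 (Negative result).** Fix $s\ge1$ and $\Lambda$. There is a constant $C$ with the following property. Let $\mu_0$ satisfy Assumption 2.1 and let $T\ge1$, where both may depend on $d$. With probability tending to one as $d\to\infty$,

$$
\max_{t\le T}W_2^2(\mu_t,\mu_0)\le(\log d)^C\;T\,\max\{S(\mu_0),d^{-s}\}.
$$

The proof is in Appendix A.6. It requires no smoothness, symmetry or positivity of the input density.

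### 3.2 The first non-Gaussian moment determines the depth

For the inputs (1), the upper and lower bounds meet.

**Proposition 3.3 (Depth exponent).** Let $\nu$ in (1) be fixed, with order $k\ge2$. Then $S(\mu_0)=\Theta(d^{1-k})$, and there are $C,\delta_0>0$ depending on $\nu$ such that:

1. for each fixed $\delta\in(0,\delta_0]$,
$$
\mathbb P\Big(T_\delta\ge \frac{d^{k-1}}{(\log d)^C}\Big)\to1\qquad\text{and}\qquad \mathbb E\,T_\delta=O(d^{k-1});
$$
2. $\mathcal L_t/\mathcal L_0\to1$ in probability, uniformly over $t\le d^{k-1}/(\log d)^C$.

Thus the linear law belongs to second-order structure. Every whitened input of the form (1) needs at least nearly quadratic depth, and two balanced clusters need cubic depth, up to logarithms. The proof is in Appendix A.6.

### 3.3 At small loss, the learning curve is a staircase

The formula of Draxler et al. concerns small loss. In this regime we can follow the flow past the first plateau and through any fixed number of further ones. Let $g:\mathbb R^r\to\mathbb R$ be fixed and bounded, with mean zero and variance one under $\gamma_r$. Write $g=\sum_{j\ge1}g_j$ for its decomposition by Hermite degree.

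**Proposition 3.4 (Learning curve).** Fix $\beta>0$ and $s\ge1$, and let $L(x)=1+d^{-\beta}g(x_1,\dots,x_r)$. As $d\to\infty$,

$$
\sup_{1\le t\le d^s}\ \Bigg|\frac{\mathbb E\,\mathcal L_t}{\mathcal L_0}-\sum_{j\ge2}\|g_j\|_{L^2(\gamma_r)}^2\,\exp\Big(-\frac{j!\,t}{d^{\,j-1}}\Big)\Bigg|\longrightarrow0 .
$$

The first layer removes the mean. Covariance then decays over $d/2$ layers, in agreement with the Gaussian formula. Third-order structure decays over $d^2/6$ layers, and fourth-order structure over $d^3/24$. At depth $d^a$, with $a>0$ not an integer, the surviving fraction of the loss is $\sum_{j>a+1}\|g_j\|^2$. The proof is in Appendix A.7.

### 3.4 Why full steps remain stable

The standard descent estimate for slice matching with step size $\eta$ allows $S$ to grow by a factor $1+\eta^2$ per layer (Li et al., 2023; see Thurin et al., 2026). At $\eta=1$, this controls only logarithmically many layers.

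Our proof instead follows a finite vector $z$ of Hermite moments. To leading order, a layer acts as $z\mapsto z-\Gamma Pz$, where $P$ is a random orthogonal projection and $\Gamma$ is the Dirichlet form of the current distribution. When $\Gamma=I$, this is a block version of the randomised Kaczmarz iteration (Strohmer & Vershynin, 2009).

In general $\Gamma$ is far from $I$ and couples all orders. However, $P\Gamma P$ depends only on marginals in random directions, and such marginals are nearly Gaussian (Diaconis & Freedman, 1984). Each step is therefore almost an orthogonal projection in the metric $\Gamma^{-1}$. We use this to build one Lyapunov function for each timescale, and their inequalities form a triangular system.

## 4 Concluding perspectives

For inputs with a hidden non-Gaussian subspace, Gaussianisation with random rotations has depth exponent $k-1$. At small loss, it removes Hermite components in increasing order and at explicit rates.

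Some questions remain. When the initial loss is of order one, our upper bound concerns the sliced distance, and we do not determine the relative entropy after the plateau. We do not know whether the logarithmic factor in Proposition 3.3 is necessary. Inputs whose $\chi^2$-divergence grows with $d$, and marginals estimated from samples, are outside our analysis.

## Appendix A: Details of the analysis and proofs

### A.1 Notation and standard tools

Fix $s\ge1$ and $\Lambda$, assume Assumption 2.1, and take $d$ large. Set

$$\ell=\log d,\qquad M=100s,\qquad \omega=d^{-10s}.$$

Fix any integer $K\ge M$ that is large enough for Lemma A.2. Constants $c,C$ may depend on $s,\Lambda,K$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C\ell^Cb$. A quantity is *negligible* if it is $O(d^{-n})$ for every $n$.

The expectation $\mathbb E_x$ and the norms $\|\cdot\|_{L^p}$ refer to the data point $X_0$, with the rotations fixed. The expectation $\mathbb E_t$ refers to $U_t$, with $X_0$ and the earlier rotations fixed. Unmarked norms and inner products of functions are those of $L^2(\gamma)$, and $\|q\|_A^2=\langle q,Aq\rangle$. Since $\mathbb E_x|q(X_0)|\le\sqrt{1+\Lambda}\,\|q\|$, moment bounds and negligible events transfer from $\gamma$ to $\mu_0$.

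We use the following facts.

**(T1) Hypercontractivity.** For $p\ge2$, a polynomial of degree at most $n$ satisfies $\|q\|_p\le C_np^{n/2}\|q\|_2$, both under $\gamma$ and on the sphere (Beckner, 1992). Taking $p=\ell^2$ gives $|q|\le\ell^{n+1}\|q\|_2$ outside a set of negligible measure.

**(T2) Anticoncentration** (Carbery & Wright, 2001). A non-zero polynomial of degree at most $n$ satisfies $\gamma(|q|\le\delta\|q\|)\le C_n\delta^{1/n}$.

**(T3) Orthogonal columns.** For an even function $q$ on the sphere, $\operatorname{Var}\sum_iq(u_i)\le2d\,\mathbb E_uq(u)^2$. Indeed, averaging over directions orthogonal to $u$ acts on spherical harmonics of degree $2n\ge2$ with eigenvalue $(-1)^n\prod_{i=1}^n\frac{2i-1}{d+2i-3}$. Hence $|\operatorname{Cov}(q(u_1),q(u_2))|\le\operatorname{Var}(q)/(d-1)$.

**(T4) Bernstein's inequality** (Pinelis, 1994). Consider a martingale in $\mathbb R^d$ that starts at zero, has increments of norm at most $a$, and has total conditional second moment at most one. Its norm ever reaches $x$ with probability at most $2\exp(-x^2/(2+2ax/3))$.

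**(T5) Tails of columns.** If $|y|\le2\sqrt d$, then $\mathbb E\exp\big(\sum_{i\le n}(u_i\cdot y)^2/16\big)\le2^{n/2}$. This follows from Jensen's inequality applied to the squared radius of a Gaussian vector.

**(T6) Gronwall's inequality.** Suppose non-negative adapted sequences satisfy $\mathbb E_t\Psi_{t+1}\le(1+a_t)\Psi_t-c_t+e_t$ before a bounded stopping time, with $\sum a_t\le1$ almost surely. Then
$$\mathbb E\Big[\Psi_{\rm end}+\sum c_t\Big]\le3\,\mathbb E\Big[\Psi_{\rm start}+\sum e_t\Big].$$
To see this, divide by $\prod_{i\le t}(1+a_i)\in[1,3]$ and sum.

### A.2 Hermite polynomials and random projections

Let $h_j$ be the orthonormal Hermite polynomials, so that $h_j'=\sqrt j\,h_{j-1}$. The functions $e_{j,u}(x)=h_j(u\cdot x)$ satisfy

$$\langle e_{i,u},e_{j,v}\rangle=\mathbf 1_{i=j}\,(u\cdot v)^j.$$

For fixed $j$ they span the Hermite space $H_j$. The map $e_{j,u}\mapsto u^{\otimes j}$ identifies $H_j$ isometrically with the symmetric tensors of order $j$.

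Let $H=\bigoplus_{j=1}^KH_j$, and let $N$ act as multiplication by $j$ on $H_j$. For $q\in H$, write $q_j$ for its component in $H_j$ and $q_j(u)=\langle q,e_{j,u}\rangle$.

For a rotation $U$, the functions $e_{j,u_i}$ are orthonormal. Let $P$ be the projection onto their span, and put $A=\mathbb EP$. Both preserve degree, and both equal $I$ on $H_1$. We have

$$\|q\|_A^2=d\sum_j\mathbb E_uq_j(u)^2.$$

The block $A_j$ on $H_j$ is defined in the same way for every $j\ge1$.

**Lemma A.1.** For each fixed $j$:

(a) $cd^{1-j}I\le A_j\le I$, $\ \operatorname{tr}A_j^2\lesssim d^{2-j}$, and $\sup_{i\ge j}\|A_i\|\lesssim d^{1-j/2}$.

(b) For $q,z\in H_j$, $\ \operatorname{Var}\langle q,Pz\rangle\lesssim\|q\|_A^2\|z\|_A^2/d$. Consequently, $\mathbb E\|(P-A)z\|_A^2\lesssim d^{1-j}\|z\|_A^2$.

(c) Let $\Pi$ project onto the traceless tensors, and put $\Pi^\perp=I-\Pi$. Then
$$A_j\Pi=\lambda_j\Pi,\qquad\lambda_j=\frac{j!\,d}{d(d+2)\cdots(d+2j-2)},\qquad \operatorname{tr}(\Pi^\perp A_j)=d\,\|\Pi^\perp e_{j,u}\|^2\lesssim1.$$

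*Proof.* Let $\Theta$ be a symmetric tensor and $Z\sim\gamma$. The degree-$j$ Hermite component of $\langle\Theta,Z^{\otimes j}\rangle$ has variance $j!\,|\Theta|^2$. It is the only component if $\Theta$ is traceless. Multiplying by $d/\mathbb E|Z|^{2j}$ gives $A_j\ge\lambda_jI$, with equality on traceless tensors. Also $\operatorname{tr}A_i^2=d^2\,\mathbb E(u\cdot v)^{2i}$ for independent uniform $u,v$, and this decreases in $i$. This proves (a).

The traceless tensors have dimension $(1+O(1/d))\,d^j/j!$, while $\operatorname{tr}A_j=d$. Together with rotation invariance, this proves (c).

For (b), apply (T3) to $q_j(u)z_j(u)$, followed by Cauchy–Schwarz and (T1). Summing over an eigenbasis of $A_j$ gives $\mathbb E\|(P-A)z\|_A^2\lesssim d^{-1}\operatorname{tr}(A_j^2)\|z\|_A^2$. ∎

### A.3 Distributions close to the input

Call $Y=X_0+\Delta$ *admissible* if $\Delta$ is a function of $X_0$ with $|\Delta|\le3\ell^4$. For a polynomial $q$ of degree at most $2K$, put $q^*=\sum_{n\ge0}|\nabla^nq|$, using Frobenius norms. We have $\mathbb E_\gamma|\nabla^nq|^2\lesssim\|q\|^2$. Hence (T1) and Taylor's formula give

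$$
\|q^*(X_0)\|_{L^p}\lesssim p^K\|q\|,\qquad |\nabla^nq(X_0+v)|\lessapprox q^*(X_0)\quad\text{for }|v|\le3\ell^4. \tag{3}
$$

For admissible $Y$, define $f\in H$ and a symmetric operator $\Gamma$ on $H$ by

$$
\langle f,q\rangle=\mathbb E_xq(Y),\qquad \langle q,\Gamma\tilde q\rangle=\mathbb E_x\big[\nabla N^{-1/2}q(Y)\cdot\nabla N^{-1/2}\tilde q(Y)\big].
$$

Further, put

$$
z=N^{-1/2}f,\qquad F=\|z\|_A^2+\omega,\qquad b=\|Az\|,\qquad p_u(y)=-\sum_{j=1}^Kz_j(u)h_{j-1}(y).
$$

Note that $b^2\le F$. Let $f_0,\Gamma_0$ correspond to $Y=X_0$. Then

$$
\|f\|\lessapprox1,\qquad\|f-f_0\|+\|\Gamma-\Gamma_0\|\lessapprox\|\Delta\|_{L^2},\qquad cI\le\Gamma_0\le CI. \tag{4}
$$

The upper bounds follow from (3). For the lower bound, apply (T2) to $|\nabla N^{-1/2}q|^2$, whose Gaussian mean is $\|q\|^2$. For a small constant $\delta$, this polynomial exceeds $\delta\|q\|^2$ with $\mu_0$-probability at least $1/2$.

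Let $a_j(u)=\mathbb E_xh_j(u\cdot Y)$. For $j\le K$ this equals $\sqrt j\,z_j(u)$. For $K<j\le2K$, (3) and Lemma A.1(a) give $\mathbb E_ua_j(u)^2\lessapprox d^{-j/2}$. Therefore

$$
\sum_{j=1}^{2K}\mathbb E_ua_j(u)^2\lesssim F/d. \tag{5}
$$

The next lemma replaces control of the density. Its use of an independent copy at high frequencies is standard for randomised sums (Bobkov et al., 2023).

**Lemma A.2.** If $K$ is large enough in terms of $s$, every admissible $Y$ satisfies

$$
\mathbb E_u\sup_y\big|\mathbb P_x(u\cdot Y\le y)-\Phi(y)-\varphi(y)p_u(y)\big|\le d^{-11M}.
$$

*Proof.* The function $\Phi+\varphi p_u$ has derivative $\varphi\,(1+\sum_{j=1}^Ka_j(u)h_j)$, whose absolute value is $\lessapprox1$. Let

$$J_\xi(y)=e^{i\xi y}-\sum_{j=0}^Ke^{-\xi^2/2}\frac{(i\xi)^j}{\sqrt{j!}}h_j(y)$$

be the part of $e^{i\xi y}$ of Hermite degree above $K$. The two Fourier–Stieltjes transforms differ by $\mathbb E_xJ_\xi(u\cdot Y)$. Esseen's smoothing inequality bounds the supremum in the lemma by

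$$\frac1\pi\int_{|\xi|\le d^{12M}}\frac{|\mathbb E_xJ_\xi(u\cdot Y)|}{|\xi|}\,d\xi+C\ell^Cd^{-12M}.$$

*High frequencies.* Suppose $|\xi|\ge d^{1/4}$. The transform of $\Phi+\varphi p_u$ is then negligible. If $Y'$ is an independent copy of $Y$, then

$$\mathbb E_u|\mathbb E_xe^{i\xi u\cdot Y}|^2=\mathbb E\,\mathbb E_ue^{i\xi u\cdot(Y-Y')},$$

and $|Y-Y'|\ge\sqrt d$ outside a negligible event. A coordinate of $\sqrt d\,u$ has density proportional to $(1-y^2/d)_+^{(d-3)/2}$. Its derivatives of any fixed order are bounded in $L^1$, uniformly for large $d$. Its characteristic function therefore decays faster than any fixed power, and this range contributes negligibly.

*Low frequencies.* Suppose $|\xi|\le d^{1/4}$ and fix $1\le n\le K/2$. For $m\le n$, the derivative $J_\xi^{(m)}$ is $(i\xi)^m$ times the part of $e^{i\xi y}$ of degree above $K-m$. Thus

$$\|J_\xi^{(m)}\|\le|\xi|(1+|\xi|)^n,\qquad|J_\xi^{(n)}(y)|\lesssim|\xi|^n(1+|y|)^K.$$

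Expand $J_\xi(u\cdot X_0+u\cdot\Delta)$ around $u\cdot X_0$. The remainder of order $n$ has mean absolute value $\lessapprox|\xi|^nd^{-n/2}$ over $u$ and $X_0$. The term of order $m<n$ has expectation

$$\frac1{m!}\sum_{I\in[d]^m}(u^{\otimes m})_I\,\big\langle J_\xi^{(m)}(u\,\cdot),\,L\,(\Delta^{\otimes m})_I\big\rangle .$$

For any $w\in L^2(\gamma)$, Cauchy–Schwarz and Lemma A.1(a) give

$$\mathbb E_u|\langle J_\xi^{(m)}(u\,\cdot),w\rangle|^2\le\|J_\xi^{(m)}\|^2\,\|w\|^2\sup_{j>K/2}\frac{\|A_j\|}d\lesssim d^{-K/4}\|J_\xi^{(m)}\|^2\|w\|^2.$$

We have $|u^{\otimes m}|=1$ and $\sum_I\|L(\Delta^{\otimes m})_I\|^2\lessapprox1$. The term of order $m$ thus has mean absolute value $\lessapprox|\xi|(1+|\xi|)^nd^{-K/8}$.

The low frequencies contribute $\lessapprox d^{-n/4}+d^{(n+1)/4-K/8}$ in total. Choose $n$ large, and then $K$. ∎

Next we show that random projections see little difference between $\Gamma$ and $I$.

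**Lemma A.3.** For admissible $Y$, fixed $q\in H$ and a fresh rotation,

$$
\mathbb E\|(\Gamma-I)Pq\|_A^2\lesssim F\|q\|_A^2,\qquad\big|\mathbb E\langle Pq,(\Gamma-I)Pq\rangle\big|\lesssim\sqrt{F/d}\;\|q\|_A^2.
$$

*Proof.* Since $\nabla N^{-1/2}e_{j,u}=h_{j-1}(u\cdot x)\,u$, we have

$$\langle e_{j,v},(\Gamma-I)e_{i,u}\rangle=(u\cdot v)\,C_{ij}(u,v).$$

Here $C_{ij}(u,v)$ is the difference between the means of $h_{i-1}(u\cdot x)h_{j-1}(v\cdot x)$ under the law of $Y$ and under $\gamma$.

This product is a polynomial of bounded norm and degree at most $2K$ on the plane spanned by $u,v$. The centred polynomials of that degree are spanned by the $e_{m,w}$ with $1\le m\le2K$ and $w$ on the unit circle of the plane. Equivalence of norms on this fixed finite-dimensional space gives

$$C_{ij}(u,v)^2\lesssim\operatorname{avg}_w\sum_{m=1}^{2K}a_m(w)^2.$$

If $u,v$ are independent and uniform, then $w$ is uniform on the sphere. By (T1) and (5), $(\mathbb EC_{ij}(u,v)^4)^{1/2}\lesssim F/d$. The same bound holds for $C_{ij}(u,u)$, which is a fixed linear combination of the $a_m(u)$.

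Expand $Pq$ over the $d$ columns. Cauchy–Schwarz and (T1) give

$$
\mathbb E\|(\Gamma-I)Pq\|_A^2\lesssim d^3\sum_{i,j}\mathbb E\big[q_i(u)^2(u\cdot v)^2C_{ij}(u,v)^2\big]\lesssim d^3\cdot\frac{\|q\|_A^2}d\cdot\frac1d\cdot\frac Fd.
$$

In the second expression, pairs of distinct columns contribute zero. It therefore equals $d\sum_{i,j}\mathbb E_u[q_i(u)q_j(u)C_{ij}(u,u)]$. Hölder's inequality and (T1) finish the proof. ∎

### A.4 A Lyapunov function for all timescales

**Lemma A.4.** There is an operator $Q$ on $H$, depending on $\mu_0$ but not on $Y$, with $A\le Q\le CA$ and the following property. Suppose $Y$ is admissible and $F+\|\Gamma-\Gamma_0\|=o(1)$. If $z'=z-\Gamma Pz+R$ and $\mathbb E\|R\|^2\lessapprox F^2$, then

$$
\mathbb E\|z'\|_Q^2\le\|z\|_Q^2-cb^2+C\ell^CF^2.
$$

*Proof.* Put $y=A^{1/2}z$ and $n_j=d^{1-j}\|z_j\|_A^2$. Lemma A.1(a) gives $n_j\lesssim b^2$.

*Step 1: the norm $\|\cdot\|_A$.* Let $B=A^{1/2}\Gamma A^{1/2}$. Lemma A.3 and Jensen's inequality give $\|B-A\|\lesssim\sqrt F$, so $0\le B\le\frac32I$. By (4),

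$$\|z-\Gamma Az\|_A^2=\|(I-B)y\|^2\le\|y\|^2-\tfrac12\langle y,By\rangle\le\|z\|_A^2-cb^2.$$

The centred part of the update is $-\Gamma(P-A)z$, and $P-A$ vanishes on $H_1$. Writing $\Gamma=I+(\Gamma-I)$ and using Lemmas A.1(b) and A.3, we obtain

$$
\mathbb E\|z-\Gamma Pz\|_A^2\le\|z\|_A^2-cb^2+C\sum_{j\ge2}n_j+CF^2. \tag{6}
$$

*Step 2: a norm that dissipates $n_j$.* Fix $2\le j\le K$. Let $\alpha=\kappa d^{1-j}$ for a small constant $\kappa$, and let $B_0=A^{1/2}\Gamma_0A^{1/2}$. Define

$$Q_j=(A^{-1}+\Gamma_0/\alpha)^{-1}=\alpha A^{1/2}(\alpha+B_0)^{-1}A^{1/2}.$$

Then $Q_j\le A$ and $Q_j\le\alpha\Gamma_0^{-1}$. The vector $v=Q_jz$ solves $v+A\Gamma_0v/\alpha=Az$. Pairing this equation with $\Gamma_0v$ gives $\langle v,\Gamma_0v\rangle\le\langle Az,\Gamma_0v\rangle$, so $\|Q_jz\|\lesssim b$.

Split $z=z_\le+z_>$ into degrees at most $j$ and above $j$. The map $x\mapsto x/(\alpha+x)$ is operator monotone, and $B_0\ge cA$. For small $\kappa$, Lemma A.1(a) therefore gives

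$$\langle Q_jz,\Gamma_0Az\rangle=\alpha\langle y,B_0(\alpha+B_0)^{-1}y\rangle\ge0.9\,\alpha\|z_\le\|_A^2.$$

Replacing $\Gamma_0$ by $\Gamma$ on the left costs $o(b^2)$.

For the quadratic term, use

$$\|\Gamma Pz\|_{Q_j}^2\le1.2\,\|\Gamma Pz_\le\|_{Q_j}^2+6\,\|\Gamma Pz_>\|_A^2.$$

Since $Q_j\le(1+o(1))\alpha\Gamma^{-1}$, the second part of Lemma A.3 gives

$$\mathbb E\|\Gamma Pz_\le\|_{Q_j}^2\le(1+o(1))\,\alpha\,\mathbb E\langle Pz_\le,\Gamma Pz_\le\rangle=(1+o(1))\,\alpha\|z_\le\|_A^2.$$

Since $\|A_i\|=o(1)$ for $i\ge3$, Lemmas A.1 and A.3 give

$$\mathbb E\|\Gamma Pz_>\|_A^2\le o(b^2)+C\sum_{i>j}n_i+CF^2.$$

Combining these estimates, and using $\alpha\|z_\le\|_A^2\ge\kappa n_j$, yields

$$
\mathbb E\|z-\Gamma Pz\|_{Q_j}^2\le\|z\|_{Q_j}^2-\frac\kappa2n_j+C\sum_{i>j}n_i+o(b^2)+CF^2. \tag{7}
$$

*Step 3: summation.* Choose constants $w_2,\dots,w_K$ successively so that $\kappa w_j/2\ge C(1+\sum_{i<j}w_i)$. Set $Q=A+\sum_jw_jQ_j$. In the corresponding combination of (6) and (7), every $n_j$ has a non-positive coefficient. This proves the lemma for $R=0$.

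Finally, $\|Qz\|\lesssim b$, and Lemmas A.1 and A.3 give $\mathbb E\|\Gamma Pz\|_Q^2\lesssim b^2+F^2$. Adding $R$ thus costs $\lessapprox bF+F^2$. Young's inequality absorbs the term $bF$. ∎

### A.5 Control of the exact dynamics

In this section we assume

$$
1\le T\le d^s,\qquad d^{-s/2}\le\rho\le\ell^{-C_*},\qquad\min\{T\,S(\mu_0),\mathcal L_0\}\le\rho^2, \tag{8}
$$

and we put $\sigma=\rho^{3/4}$. None of the logarithmic exponents hidden in $\lessapprox$ depends on $C_*$. We take $C_*$ so large that each of the finitely many quantities below that is $\lessapprox\rho^{1/4}$ tends to zero.

We construct an admissible process $Y_t$ that agrees with $X_t$ on almost all the data. Start from $Y_0=X_0$. A subscript $t$ marks the objects of Appendix A.3 for $Y_t$, and $P_t$ is the projection associated with $U_t$. At time $t$:

- A data point is *active* if $|X_0|\le\frac32\sqrt d$ and $|Y_t-X_0|\le2\ell^4$.
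- A direction $u$ is *good* if $\sum_jz_{t,j}(u)^2\le\ell^{2K+2}F_t/d$ and the supremum in Lemma A.2 is at most $d^{-9M}$.
- The rotation $U_t$ is *good* if all its columns are good. By (T1) and Lemma A.2, this fails with conditional probability at most $d^{1-M}$.

Set $W_t=V_t(Y_t)$ if the point is active, the rotation is good and $|V_t(Y_t)|\le\ell^2$. Otherwise set $W_t=0$. Then $Y_{t+1}=Y_t+W_t$ is always admissible. Here $V_t$ is the exact layer computed from $\mu_t$.

Let $\pi_t$ be the $\mu_0$-measure of the points that are inactive or have $Y_t\ne X_t$. Let $\tau$ be the first $t$ at which one of the following occurs:

1. $t=T+1$;
2. $\sum_{i\le t}F_i>\sigma^2$, or $\sum_{i\le t}b_i>\sigma$, or $\|Y_t-X_0\|_{L^2}>\sigma$;
3. $U_{t-1}$ is not good, or $\pi_t>d^{-9M}$.

This stopping time depends only on the rotations.

For $t\ge1$, the coordinates of $X_t$ in the basis $U_{t-1}$ are standard normal, so $\mathbb E_x|X_t|^4\le3d^2$. For $t<\tau$, and also for $t=0$, we have

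$$
\mathbb E_x|X_t-Y_t|^2\le Cd\sqrt{\pi_t}\le\omega,\qquad F_t\lesssim S(\mu_t)+\omega. \tag{9}
$$

For the second bound, note that $\mathbb E_x|Y_t-X_0|^{2K}\lessapprox\sigma^2$, so $u\cdot Y_t$ has a bounded moment of order $2K$. Coupling it optimally with a standard normal and applying Cauchy–Schwarz gives $|a_j(u)|\lesssim W_2(\mathrm{Law}(u\cdot Y_t),\gamma_1)$ for $j\le K$. Now square, average over $u$ and use the first bound.

**Lemma A.5.** Let $t<\tau$, and put

$$\widehat V_t=\sum_ip_{t,u_i}(u_i\cdot Y_t)\,u_i=-\nabla(N^{-1/2}P_tz_t)(Y_t).$$

Every active point satisfies $\mathbb E_t|W_t-\widehat V_t|^2+\mathbb E_t|W_t|^4\lessapprox F_t^2$. Moreover,

$$z_{t+1}=z_t-\Gamma_tP_tz_t+R_t,\qquad\mathbb E_t\|R_t\|^2\lessapprox F_t^2.$$

*Proof.* Put $y_*=4\sqrt{M\ell}$, so that $\varphi(y_*)\asymp d^{-8M}$. Let $u$ be good and $|y|\le y_*$. Then $|p_{t,u}(y)|\lessapprox\sqrt{F_t/d}$, and $G_{t,u}(y)$ is within $2d^{-9M}$ of $\Phi(y)+\varphi(y)p_{t,u}(y)$. For $|v|\le1/y_*$ we have $\Phi(y+v)=\Phi(y)+\varphi(y)(v+O(y_*v^2))$. Monotonicity of $\Phi$ now gives

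$$
|\psi_{t,u}(y)-p_{t,u}(y)|\lessapprox F_t/d+d^{-M}\lesssim F_t/d. \tag{10}
$$

Fix an active point. By (T5), with probability at least $1-3d^{1-M}$ the rotation is good and all $|u_i\cdot Y_t|$ are at most $y_*$. On this event, (10) gives $|V_t(Y_t)|\lessapprox\sqrt{F_t}$ and $|V_t(Y_t)-\widehat V_t|\lessapprox F_t$. In particular, $W_t=V_t(Y_t)$.

On the complement we use $|W_t|\le\ell^2$ and

$$\mathbb E_t|\widehat V_t|^4\le d^2\,\mathbb E_up_{t,u}(u\cdot Y_t)^4\lesssim F_t^2,$$

which follows from (T1) and (T5). By Cauchy–Schwarz, the complement contributes $\lessapprox d^{(1-M)/2}\le\omega^2$. This proves the first claim.

By (3) and (4), inactive points contribute $\lessapprox\sqrt{\pi_t}\le\omega^2$ to $\|W_t-\widehat V_t\|_{L^2}^2$. Finally, expand $\langle z_{t+1},q\rangle=\mathbb E_x(N^{-1/2}q)(Y_t+W_t)$ to first order. The term containing $\widehat V_t$ is $-\langle q,\Gamma_tP_tz_t\rangle$. By (3), what remains satisfies

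$$\|R_t\|\lessapprox\|W_t-\widehat V_t\|_{L^2}+\|W_t\|_{L^4}^2.$$

Squaring and taking $\mathbb E_t$ proves the second claim. ∎

**Lemma A.6.** Under (8), $\ \mathbb P(\tau\le T)=o(1)$ and $\mathbb E\max_{t\le\tau}\|Y_t-X_0\|_{L^2}\lessapprox\rho$.

*Proof.* *Step 1: the moments.* Proposition 3.1 gives $S(\mu_0)\le2\mathcal L_0$. By (8) and (9), $F_0\lesssim\rho^2$, and hence $\tau\ge1$.

Put $\Psi_t=\|z_t\|_Q^2+\omega$, which is comparable to $F_t$. For $t<\tau$, (4) and Lemmas A.4 and A.5 give

$$\mathbb E_t\Psi_{t+1}\le(1+C\ell^CF_t)\Psi_t-cb_t^2.$$

Since $\sum_{t<\tau}F_t\le\sigma^2$, (T6) applies. For deterministic $t_0\le t_1$ it gives

$$
\mathbb E\Big[\mathbf 1_{t_0<\tau}\Big(F_{t_1\wedge\tau}+\sum_{t_0\le t<t_1\wedge\tau}b_t^2\Big)\Big]\lesssim\mathbb E\big[\mathbf 1_{t_0<\tau}F_{t_0}\big]. \tag{11}
$$

In particular, $\mathbb EF_\tau\lesssim\rho^2$. We also have $\mathbb E\sum_{t<\tau}F_t\lesssim\rho^2$. If $TS(\mu_0)\le\rho^2$, this follows from (9) and (11) with $t_0=0$. If $\mathcal L_0\le\rho^2$, it follows from (9) and Proposition 3.1.

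Averaging (11) over $t_0<n$ gives $\mathbb E\sum_{n\le t<\tau}b_t^2\lesssim\rho^2/n$. By Cauchy–Schwarz, each block $[n,2n)$ contributes $O(\rho)$ to $\mathbb E\sum_{t<\tau}b_t$. There are $O(\ell)$ dyadic blocks, and $b_t^2\le F_t$ handles $t=0$ and $t=\tau$. Thus

$$
\mathbb E\sum_{t\le\tau}F_t\lesssim\rho^2,\qquad\mathbb E\sum_{t\le\tau}b_t\lesssim\ell\rho. \tag{12}
$$

*Step 2: the displacement.* For $t<\tau$, Lemma A.5 and (3) show that every data point satisfies

$$
|\mathbb E_tW_t|\lessapprox(N^{-1/2}Az_t)^*(X_0)+F_t,\qquad\mathbb E_t|W_t|^2\lessapprox F_t. \tag{13}
$$

Write $Y_t-X_0$ as the drift $\sum_{i<t}\mathbb E_iW_i$ plus a martingale. The drift has $L^2$ norm $\lessapprox\sum_{i<t}(b_i+F_i)$. Doob's inequality in $L^2(\mu_0)$, together with (12) and (13), controls the martingale. This proves the displacement bound.

By Markov's inequality, condition 2 holds at time $\tau$ with probability $\lessapprox\rho/\sigma=\rho^{1/4}$.

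*Step 3: the exceptional points.* A bad rotation occurs with probability at most $(T+1)d^{1-M}$. We now consider joint probabilities over the rotations and $X_0$.

First, a point becomes inactive by time $\tau$ with negligible probability. The event $|X_0|>\frac32\sqrt d$ is negligible. The martingale of Step 2 has increments at most $2\ell^2$ and total conditional second moment $\lessapprox\sigma^2$. By (T4), it reaches $\ell^4$ with negligible probability. Given the rotations, Minkowski's inequality, (3) and (13) bound the $L^p$ norm of $\sum_{t<\tau}|\mathbb E_tW_t|$ by $C\ell^Cp^K\sigma$. Taking $p=\ell^2$, the drift exceeds one with negligible probability.

Second, suppose that $t<\tau$, the point is active, $X_t=Y_t$, and $U_t$ is good. By (T5), at least $\lceil\ell\rceil$ columns satisfy $|u_i\cdot X_t|>y_*$ with probability at most $(\sqrt2\,d^{1-M})^{\lceil\ell\rceil}$, which is negligible. Outside a further negligible event, all $|u_i\cdot X_t|$ and $|u_i\cdot X_{t+1}|$ are at most $\ell$. Here we use (T5) for the former and exact normality for the latter.

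The columns beyond $y_*$ then contribute at most $4\ell^3$ to $|V_t(X_t)|^2$. By (10), the others contribute at most one. Hence $|V_t(X_t)|\le\ell^2$, and $X_{t+1}=Y_{t+1}$.

A union bound over $t$ shows that $\mathbb E[\pi_\tau\mathbf 1\{U_0,\dots,U_{\tau-1}\text{ good}\}]$ is negligible. By Markov's inequality, condition 3 holds at time $\tau$ with probability $o(1)$. ∎

### A.6 The depth exponent

*Proof of Proposition 3.2.* Put $\rho^2=T\max\{S(\mu_0),d^{-s}\}$. If $\rho>\ell^{-C_*}$, the claim follows from Talagrand's inequality and (2), which give $W_2^2(\mu_t,\mu_0)\le8\mathcal L_0\le8\Lambda$.

Otherwise (8) holds. On $\{\tau>T\}$, (9) gives $W_2(\mu_t,\mu_0)\le\|Y_t-X_0\|_{L^2}+\sqrt\omega$ for all $t\le T$. Apply Lemma A.6 and Markov's inequality. ∎

*Proof of Proposition 3.3.* Constants may now depend on $\nu$. Let $L_j$ be the degree-$j$ component of $L$, and let $\bar u$ be the projection of $u$ onto the hidden subspace. The likelihood ratio of $\mu_0^u$ has Hermite coefficients $\langle L_j,e_{j,u}\rangle$. These vanish for $1\le j<k$, and are at most $\|L_j\|\,|\bar u|^j$ in absolute value. Consequently,

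$$S(\mu_0)\le2d\,\mathbb E_u\chi^2(\mu_0^u\|\gamma_1)\lesssim d\,\mathbb E_u|\bar u|^{2k}\lesssim d^{1-k}.$$

Take $s=k$, $\rho=\ell^{-C_*}$ and $T=\lfloor d^{k-1}\ell^{-2C_*-1}\rfloor$. Then (8) holds, so $\tau>T$ with probability tending to one.

For $t<\tau$, (4) gives $\|f_t-f_0\|=o(1)$. The degree-$k$ component of $f_0$ is $L_k$, whose norm is positive and independent of $d$. Lemma A.1(a) gives $F_t\gtrsim d^{1-k}$, and (9) gives $S(\mu_t)\gtrsim d^{1-k}$. This includes $t=0$. It proves the estimate on $S(\mu_0)$ and the lower bound on $T_\delta$. The upper bound is Proposition 3.1.

On $\{\tau>T\}$, the marginal of $\mu_t$ on the hidden subspace is within $\sigma+\sqrt\omega$ of $\nu$ in $W_2$, for all $t\le T$. Data processing and lower semicontinuity of relative entropy on $\mathbb R^r$ give $\mathcal L_t\ge\mathcal L_0-o(1)$. The reverse inequality follows from (2). ∎

### A.7 The learning curve

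*Proof of Proposition 3.4.* Put $\varepsilon=d^{-\beta}$ and enlarge $s$ so that $s\ge2\beta$. Since $g$ is bounded, $\mathcal L_0=(\frac12+o(1))\varepsilon^2$. Thus (8) holds with $\rho=\varepsilon$ and $T=\lfloor d^s\rfloor$, for any fixed large $K$. All estimates below are uniform over $1\le t\le T$.

We have $f_0=\varepsilon\sum_{j\le K}g_j$ and $\|\Gamma_0-I\|\lesssim\varepsilon$. By (4), $\|f_t\|+\|\Gamma_t-I\|\lessapprox\sigma$ for $t<\tau$.

*Step 1: comparison with a linear process.* Define $\tilde f_0=f_0$ and $\tilde f_{t+1}=(I-P_t)\tilde f_t$. Then $\|\tilde f_t\|\le\varepsilon$ almost surely. Since $N$ commutes with $P_t$, Lemma A.5 shows that $D_t=f_t-\tilde f_t$ satisfies $D_{t+1}=(I-P_t)D_t+\zeta_t$ for $t<\tau$, where

$$\eta_t:=\|\mathbb E_t\zeta_t\|\lessapprox\sigma b_t+F_t,\qquad\mathbb E_t\|\zeta_t\|^2\lessapprox\sigma^2F_t.$$

By the definition of $\tau$, we have $\sum_{t<\tau}\eta_t\le\bar\eta:=C\ell^C\sigma^2$. Expanding the square and using Young's inequality gives

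$$\mathbb E_t\|D_{t+1}\|^2\le\Big(1+\frac{\eta_t}{\bar\eta}\Big)\|D_t\|^2-\frac12\mathbb E_t\|P_tD_t\|^2+\eta_t\bar\eta+3\,\mathbb E_t\|\zeta_t\|^2.$$

By (T6),

$$
\mathbb E\Big[\|D_{t\wedge\tau}\|^2+\sum_{i<t\wedge\tau}\|P_iD_i\|^2\Big]\lessapprox\sigma^4=\varepsilon^3. \tag{14}
$$

*Step 2: solution of the linear process.* The degree-one component vanishes after one step. Fix $2\le j\le K$, let $v_t$ be the degree-$j$ component of $\tilde f_t$, and put

$$x_t=\mathbb E\|v_t\|^2,\qquad y_t=\mathbb E\|\Pi^\perp v_t\|^2,\qquad w_t=\mathbb E\|\Pi^\perp v_t\|_A^2.$$

Since $P_t$ is an orthogonal projection, Lemma A.1(c) gives

$$
x_t-x_{t+1}=\mathbb E\|v_t\|_A^2=\lambda_j(x_t-y_t)+w_t. \tag{15}
$$

For fixed $v\in H_j$, Lemma A.1(b,c) gives $\mathbb E\|\Pi^\perp Pv\|^2\le\|\Pi^\perp v\|_A^2+C\|v\|_A^2/d$. Therefore

$$y_{t+1}\le y_t-w_t+C(x_t-x_{t+1})/d.$$

The function $g_j$ is a fixed linear combination of finitely many $e_{j,u}$, so $y_0=O(\varepsilon^2/d)$ by Lemma A.1(c). Summing the last inequality yields $\sup_ty_t+\sum_tw_t=O(\varepsilon^2/d)$. Equation (15) then gives $x_t=(1-\lambda_j)^tx_0+O(\varepsilon^2/d)$. Since $\lambda_j=(1+o(1))\,j!\,d^{1-j}$,

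$$
\mathbb E\|\tilde f_t\|^2=\varepsilon^2\sum_{j=2}^K\|g_j\|^2e^{-j!\,t/d^{j-1}}+o(\varepsilon^2). \tag{16}
$$

*Step 3: from moments to entropy.* Let $t<\tau$ and let $q\in H$ satisfy $\|q\|\le\|f_t\|$. Let $\bar q$ be $q$ clipped to $[-1,1]$. The norm of $q$ is polynomially small in $d$. By (T1) and (3), $|q-\bar q|$ therefore has negligible mean under both $\gamma$ and the law of $Y_t$.

The variational formula for relative entropy, and the bound $e^x\le1+x+x^2/2+|x|^3$ on $[-1,1]$, give

$$
\mathrm{KL}(\mu_t\|\gamma)\ge\mathbb E_x\bar q(X_t)-\log\mathbb E_\gamma e^{\bar q}\ge\langle f_t,q\rangle-\big(\tfrac12+o(1)\big)\|q\|^2-3d^{-9M}. \tag{17}
$$

If $q$ depends only on $u\cdot x$, the same lower bound holds for $\mathrm{KL}(\mu_t^u\|\gamma_1)$.

First take $q=f_t$. Using (14), $\mathbb P(\tau\le T)=o(1)$ and $\|\tilde f_t\|\le\varepsilon$, we get

$$\mathbb E\mathcal L_t\ge\tfrac12\mathbb E\|\tilde f_t\|^2-o(\varepsilon^2).$$

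Next, for each $i<t\wedge\tau$ and each column $u$ of $U_i$, take $q=\sum_j\langle f_i,e_{j,u}\rangle e_{j,u}$. Inserting the marginal version of (17) into (2) gives

$$\mathcal L_t\le\mathcal L_0-\big(\tfrac12-o(1)\big)\sum_{i<t\wedge\tau}\|P_if_i\|^2+o(\varepsilon^2).$$

The corresponding sum for the linear process telescopes to $\|f_0\|^2-\|\tilde f_{t\wedge\tau}\|^2$. By (14) and Cauchy–Schwarz, the two sums differ by $o(\varepsilon^2)$ in expectation. Hence

$$\mathbb E\mathcal L_t\le\tfrac12\mathbb E\|\tilde f_t\|^2+\tfrac12\varepsilon^2\sum_{j>K}\|g_j\|^2+o(\varepsilon^2).$$

Substitute (16) into both bounds and divide by $\mathcal L_0$. Letting first $d\to\infty$ and then $K\to\infty$ proves the proposition. ∎
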